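# The Price of Label Noise for Multiclass Non-decomposable Performance Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Agarwal (2024) gave consistent algorithms for optimizing non-decomposable performance measures over $n$ classes when labels are corrupted by a noise matrix $\mathbf T$. Noise enlarges their regret bounds by a factor of up to $n\|\mathbf T^{-1}\|_1$. We determine how much of this factor is necessary. We find the minimax sample complexity of the H-mean, G-mean and Q-mean, up to universal constants, jointly in the number of classes, the class imbalance and $\|\mathbf T^{-1}\|_1$. With balanced classes, a known noise rate of 1% costs only a constant factor in sample size for the 0-1 loss. It can cost a factor of order $n$ for the H-mean and $n\log n$ for the G-mean. For the Q-mean with many classes, it changes the dependence on the target regret $\epsilon$ from $\epsilon^{-2}$ to $\epsilon^{-3}$. Over all concave means of the recalls, the largest cost in regret is exactly of order $n\|\mathbf T^{-1}\|_1$. Finally, the norm alone does not determine the cost: three noise matrices with the same norm give H-mean sample complexities proportional to $n$, $n^{3/2}$ and $n^2$.

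## 1 INTRODUCTION

Training labels are often wrong, and classifiers are often judged by measures that are not averages of a loss over examples. The H-mean, G-mean and Q-mean are standard examples. Each combines the per-class recalls so that neglecting a few classes is expensive.

Zhang and Agarwal (2024) showed how to optimize such measures under class-conditional noise (CCN), by correcting the methods of Narasimhan et al. (2015). Their regret bounds have two statistical terms. Compared with the clean bounds, the class probability term is multiplied by $\|\mathbf T^{-1}\|_1$ and the confusion matrix term by $n\|\mathbf T^{-1}\|_1$. They give no lower bounds.

The factor $n$ comes from a conversion between matrix norms, and it is present even when $\mathbf T=\mathbf I$. One might therefore expect a better analysis to remove it, so that mild noise would always have a mild cost. We show that this is false for every algorithm, and we compute the true cost.

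**Table 1: Minimax Sample Complexity with Balanced Classes, in Units of $d/\epsilon^2$.** The learner competes with mixtures of $2^d$ classifiers. The three noisy columns use the same fixed value $\|\mathbf T^{-1}\|_1>1$. We prove matching upper and lower bounds for every entry, in the parameter ranges of Section 2.

| Measure | Clean, $V_0$ | Uniform noise, $V_{\rm u}$ | Swap noise, $V_{\rm s}$ | Worst-case noise, $V_1$ |
|---|---|---|---|---|
| Balanced accuracy | $1$ | $1$ | $1$ | $1$ |
| Q-mean | $1$ | $1$ | $1$ | $\min(\sqrt n,1/\epsilon)$ |
| H-mean | $n$ | $n$ | $n^{3/2}$ | $n^2$ |
| G-mean | $n/\log n$ | $n$ | $n^2/\log n$ | $n^2$ |
| Minimum recall | $n$ | $n$ | $n$ | $n^2$ |
| Floored mean | $1$ | $n$ | $n$ | $n^2$ |

Our contributions are as follows.

- **Lower bounds:** One family of distributions yields all the lower bounds. They hold for Bayes regret, even when the noise matrix and the class priors are known.
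- **Upper bounds:** One algorithm attains all the rates, without knowing the priors and without Lipschitz or smoothness assumptions.
- **Limits of improvement:** The factor $n\|\mathbf T^{-1}\|_1$ is the exact worst-case cost in regret over concave means. At a fixed noise level and small regret, $n$ can be replaced by $\sqrt n$ for the H-mean, $\sqrt{n\log n}$ for the G-mean and $n^{1/4}$ for the Q-mean, and by nothing smaller.

### 1.1 Related Work

**Non-decomposable measures with clean labels.** Narasimhan et al. (2015, 2022) reduce these measures to cost-sensitive learning and prove upper bounds. We use their observation that a Bayes optimal classifier for a convex measure is optimal for its linearization. Cousins (2023) bounds the sample complexity of power-mean welfare through Hölder continuity, with bounds that deteriorate near the geometric mean. We avoid this by mixing with constant classifiers. For the G-mean, the resulting first-order condition is that of proportional fairness (Kelly, 1997).

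**Loss-based measures with noisy labels.** Unbiased correction by $\mathbf T^{-1}$ goes back to Natarajan et al. (2013) and van Rooyen and Williamson (2015). The latter also prove lower bounds using the contraction coefficient of $\mathbf T$. For small noise rates, that method gives only a constant-factor penalty.

**Noise combined with imbalance or multiple objectives.** The closest work is Zhang and Agarwal (2024), whose confusion matrix estimator we use. Diochnos et al. (2026) give upper bounds for binary precision and recall under unknown symmetric noise, quadratic in the inverse minority prior. Hanashiro et al. (2026) show that bounded noise is costly in binary multi-distribution learning, where the learner chooses which distribution to sample. Neither determines the rates in Table 1.

**Techniques.** Our lower bound uses Assouad's method (see Yu, 1997), and our algorithm uses empirical Bernstein limits (cf. Maurer and Pontil, 2009). Our upper bound separates a Hellinger-type sampling error from an $\ell_1$ error caused by noise. A similar change of geometry is known in local privacy (Rohde and Steinberger, 2020).

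### 1.2 Organization and Notation

**Organization.** Section 2 sets up the problem. Section 3 constructs the hard distributions, Section 4 gives the algorithm, and Section 5 states the main theorems. Section 6 concludes. Proofs are collected in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $\operatorname{avg}(\mathbf x)=\frac1n\sum_i x_i$. Powers of vectors and inequalities between vectors are coordinatewise. The matrix norm $\|\cdot\|_1$ is the largest absolute column sum. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ is a universal constant that may change between occurrences.

## 2 PRELIMINARIES AND BACKGROUND

**Noisy labels.** Let $(X,Y)\sim D$ on $\mathcal X\times[n]$, with $\mathcal X$ infinite and priors $\pi_i=\mathbf P(Y=i)$. The learner observes independent copies of $(X,\tilde Y)$, where $\mathbf P(\tilde Y=i\mid X,Y=j)=T_{ij}$. The matrix $\mathbf T$ is known and invertible. For an imbalance parameter $\lambda\ge1$, let $\mathcal D_\lambda$ contain all $D$ with
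$$\frac1{\lambda n}\le\pi_i\le\frac2n\qquad\text{for every }i.$$
Thus $\lambda=1$ means exactly balanced classes.

**Performance measures.** A randomized classifier $h:\mathcal X\to\Delta_n$ has recalls $r_i[h]=\mathbf E[h_i(X)\mid Y=i]$.

**Definition 1 (Recall utility).** A *recall utility* is a continuous, concave, coordinatewise nondecreasing function $\Phi:[0,1]^n\to[0,1]$. It is a *mean* if it is also symmetric and $\Phi(t,\dots,t)=t$ for all $t$.

For fixed priors, $\psi=1-\Phi$ is monotonic convex in the sense of Zhang and Agarwal, except that we allow weak monotonicity.

**Example 1 (The measures in Table 1).** The following are means.

- Balanced accuracy: $\operatorname{avg}(\mathbf r)$. For $\lambda=1$ this is ordinary accuracy.
- Q-mean: $1-Q(\mathbf r)$, where $Q(\mathbf r)=\sqrt{\operatorname{avg}((1-\mathbf r)^2)}$.
- H-mean: $1/\operatorname{avg}(\mathbf r^{-1})$, taken to be $0$ if some $r_i=0$.
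- G-mean: $(\prod_i r_i)^{1/n}$.
- Minimum recall: $\min_i r_i$.
- Floored mean: $(1-\frac1{4n})\operatorname{avg}(\mathbf r)+\frac14\min\{\operatorname{avg}(\mathbf r)/n,\ \min_i r_i\}$.

We introduce the last one as an extremal example. It equals balanced accuracy unless some recall falls below $1/n$ times the average.

**Learning goal.** We measure regret against all mixtures from a benchmark class.

**Definition 2 (Sample complexity).** Let $m_\Phi(\mathbf T)$ be the least $m$ with the following property. For every class $\mathcal H$ of at most $2^d$ deterministic classifiers, some learner maps $m$ noisy examples to a randomized classifier $\hat h$ such that, for every $D\in\mathcal D_\lambda$,
$$\mathbf P\Big(\max_{h\in\operatorname{conv}\mathcal H}\Phi(\mathbf r[h])-\Phi(\mathbf r[\hat h])\le\epsilon\Big)\ge0.9 .$$
The output need not lie in $\operatorname{conv}\mathcal H$. For $\kappa\ge1$, put
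$$m^*_\Phi(\kappa)=\sup\{m_\Phi(\mathbf T):\|\mathbf T^{-1}\|_1\le\kappa\},\qquad \nu=\kappa^2-1 .$$

**Example 2 (Two standard noise matrices).** Both of the following have $\|\mathbf T^{-1}\|_1=\kappa$.

- *Uniform noise* redraws the label uniformly from $[n]$ with probability $\sigma=(\kappa-1)/(\kappa+1-2/n)$.
- *Swap noise*, for even $n$, matches the classes in pairs and replaces a label by its mate with probability $\sigma=(1-1/\kappa)/2$.

**Parameter ranges.** Throughout, $n\ge64$, $d\ge n\log n$ and $0<\epsilon\le c_0=10^{-3}$. For the G-mean entries of Table 1 we require $\epsilon\le c_0/\log n$, and for the floored mean entries $\epsilon\le c_0/n$. We have not optimized the constants.

## 3 HARD DISTRIBUTIONS FOR MONOTONIC CONVEX MEASURES

**Idea behind the construction.** The H-mean can weight a poorly recognized class about $n$ times more heavily than a typical class. Its Bayes optimal classifier then predicts that class at points where its conditional probability is only about $1/n$. We let two such classes compete at these points.

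With clean labels, the indicator of either label has variance about $1/n$. If the locally common classes are mislabeled as these two at rate $\sigma$, the variance becomes about $1/n+\sigma$, while the signal does not grow. The learner then needs about $1+\sigma n$ times as many examples. No class has to be rare overall.

**Definition 3 (Hard family).** Fix an integer $1\le k\le n/4$, a number $u\in(0,1]$, and $\theta,\gamma\in(0,1/2]$. Let $q=\lfloor d/k\rfloor$ and $N=n-2k$.

There are $2k$ *special* classes $(a,\pm)$, $a\in[k]$, each with prior $\pi_{\rm sp}=1/(\lambda n)$. The other $N$ classes are *ordinary* and share the remaining mass equally, so their prior $\pi_{\rm or}$ lies in $[1/n,2/n]$. Partition them into groups $J_1,\dots,J_k$ of size at least $\lfloor N/k\rfloor\ge\max(2,n/(4k))$.

The instances are the *contested* points $(a,l,\tau)\in[k]\times[q]\times\{\pm1\}$ and one *private* point $x_j$ for each ordinary class $j$. For $\omega\in\{\pm1\}^{k\times q}$, the class-conditional distributions of $D_\omega$ are as follows.

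- Class $(a,\pm)$ puts mass $u(1\pm\gamma\tau\omega_{al})/(2q)$ on each $(a,l,\tau)$, and $(1-u)/N$ on each private point.
- Class $j\in J_a$ puts mass $\theta/(2q)$ on each $(a,l,\tau)$, and $1-\theta$ on $x_j$.

Let $h_\omega(a,l,\tau)=(a,\tau\omega_{al})$ and $h_\omega(x_j)=j$. Under $D_\omega$, its recall vector $\mathbf r^*$ equals $r_{\rm sp}=u(1+\gamma)/2$ on special classes and $1-\theta$ on ordinary classes.

The noise enters through one quantity. With $0/0=0$, define
$$\mathcal I(\mathbf T)=\max_{a\in[k]}\sum_{y\in[n]}\frac{\delta_{ay}^2}{p_{ay}},$$
where
$$\delta_{ay}=T_{y,(a,+)}-T_{y,(a,-)},\qquad p_{ay}=u\pi_{\rm sp}\big(T_{y,(a,+)}+T_{y,(a,-)}\big)+\theta\pi_{\rm or}\sum_{j\in J_a}T_{yj}.$$

**Proposition 4 (General lower bound).** Let $W>0$ and $\gamma=8\epsilon/(kuW)\le1/2$. Suppose $\Phi$ has a supergradient at $\mathbf r^*$ that equals $w_{\rm sp}\ge W$ on special classes and $w_{\rm or}\ge0$ on ordinary classes, with
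$$\theta w_{\rm or}\le u\,w_{\rm sp},\qquad (1-u)\,w_{\rm sp}\le n\,w_{\rm or}/4. \tag{1}$$
Then $h_\omega$ is Bayes optimal for $D_\omega$, and
$$m_\Phi(\mathbf T)\ge\frac{k\lambda^2n^2W^2}{2048\,\mathcal I(\mathbf T)}\cdot\frac d{\epsilon^2}.$$
The bound already holds for Bayes regret on the family $\{D_\omega\}$.

This family is supported on at most $3d$ points. The bound applies to every learner, including the noise-corrected Frank-Wolfe algorithm with any class probability estimator.

## 4 A NOISE-CORRECTED ALGORITHM WITH REPAIR

The H-mean and G-mean vanish if a single recall vanishes, so small average errors in the recalls do not ensure small regret. However, always predicting class $i$ gives recall vector $\mathbf e_i$ under every distribution. A deficit in one class can therefore be repaired by mixing.

**Definition 5 (Repaired utility).** For $\mathbf z\in[0,1]^n$, let
$$K(\mathbf z)=\{(1-t)\mathbf z+t\mathbf p:\ t\in[0,1],\ \mathbf p\in\Delta_n\},\qquad \Phi^+(\mathbf z)=\max_{\mathbf s\in K(\mathbf z)}\Phi(\mathbf s).$$

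**Proposition 6 (Cost of repair).** If $\mathbf s'\in K(\mathbf y)$, $\mathbf b\ge0$, $\mathbf z\in[0,1]^n$ and $\mathbf z\le\mathbf s'+\mathbf b$, then $\Phi^+(\mathbf y)\ge\Phi(\mathbf z)-\|\mathbf b\|_1$.

Let $\mathbf U=\mathbf T^{-1}$, with $\|\mathbf U\|_1\le\kappa$. Since $\mathbf E[U_{i\tilde Y}\mid X,Y]=\mathbf 1(Y=i)$, we have
$$\pi_i=\mathbf E[U_{i\tilde Y}],\qquad c_i[h]:=\pi_ir_i[h]=\mathbf E[U_{i\tilde Y}h_i(X)].$$
Write $\hat{\mathbf E}$ for the average over a sample of size $m$. With $L=\log(160n)$, define
$$\operatorname{wid}(Z)=2\sqrt{\hat{\mathbf E}[Z^2]L/m}+4\kappa L/m .$$
Let $\operatorname{clip}$ denote projection onto $[0,1]$.

> **Algorithm 1: Noise-Corrected Selection and Repair**
>
> **Input:** $\Phi$, $\mathcal H$, $\mathbf T$, and independent noisy samples $\tilde S_1,\tilde S_2$ of size $m$ each.
>
> 1. On $\tilde S_1$, compute $\bar\pi_i=\hat{\mathbf E}[U_{i\tilde Y}]+\operatorname{wid}(U_{i\tilde Y})$. If some $\bar\pi_i\le0$, return any classifier.
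> 2. On $\tilde S_1$, let $\hat c_i[h]=\hat{\mathbf E}[U_{i\tilde Y}h_i(X)]$ and $\hat r_i[h]=\operatorname{clip}(\hat c_i[h]/\bar\pi_i)$. Choose $g\in\operatorname{conv}\mathcal H$ maximizing $\Phi^+(\hat{\mathbf r}[g])$.
> 3. On $\tilde S_2$, with $Z_i=U_{i\tilde Y}g_i(X)$, compute $\underline c_i=\hat{\mathbf E}[Z_i]-\operatorname{wid}(Z_i)$ and $\underline r_i=\operatorname{clip}(\underline c_i/\bar\pi_i)$.
> 4. Choose $t\in[0,1]$ and $\mathbf p\in\Delta_n$ maximizing $\Phi((1-t)\underline{\mathbf r}+t\mathbf p)$.
>
> **Output:** $\hat h=(1-t)g+t\mathbf p$.

The algorithm serves to establish the statistical rates. We make no claim about its running time.

## 5 SAMPLE COMPLEXITY AND REGRET BOUNDS

**Theorem 7 (Optimal rates under worst-case noise).** For each measure in Table 1 and all $\lambda,\kappa\ge1$,
$$m^*_\Phi(\kappa)\asymp\Big(\lambda V_0+(\kappa^2-1)\lambda^2V_1\Big)\frac d{\epsilon^2},\qquad m_\Phi(\mathbf I)\asymp\lambda V_0\frac d{\epsilon^2}.$$

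For balanced classes, the price of noise $m^*_\Phi(\kappa)/m_\Phi(\mathbf I)$ is therefore of order
$$\underbrace{1+\nu}_{\text{0-1 loss}},\qquad\underbrace{1+\nu\min(\sqrt n,1/\epsilon)}_{\text{Q-mean}},\qquad\underbrace{1+\nu n}_{\text{H-mean}},\qquad\underbrace{1+\nu n\log n}_{\text{G-mean}}.$$
The hard matrices change each label with probability at most $(\kappa-1)/(\kappa+1)$. For the H-mean, noise thus begins to dominate at a rate of order $1/n$. For the Q-mean with fixed $\kappa>1$ and $n\ge\epsilon^{-2}$, the sample complexity changes from $d/\epsilon^2$ to $d/\epsilon^3$.

**Theorem 8 (The largest possible price).**

1. Every recall utility satisfies $m^*_\Phi(\kappa)\lesssim(\lambda n+\nu\lambda^2n^2)\,d/\epsilon^2$.
2. For $\lambda=1$, every mean satisfies $m^*_\Phi(\kappa)\lesssim n^2\kappa^2\,m_\Phi(\mathbf I)$.
3. For $\lambda=1$ and $\kappa\ge1.01$, the floored mean satisfies $m^*_\Phi(\kappa)\asymp n^2\kappa^2\,m_\Phi(\mathbf I)$.

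Both sample complexities in part 3 scale as $\epsilon^{-2}$, so the corresponding ratio of minimax regrets is of order $n\kappa$. This is the factor in the bounds of Zhang and Agarwal. The statement concerns optimal rates, and does not assert that each term of their bounds is tight.

The separation also holds for smooth measures. Replacing $\Phi$ by a smooth approximation within $\epsilon/4$ changes every regret by at most $\epsilon/2$.

**Theorem 9 (Equal norms, different rates).** Let $\lambda=1$ and $\kappa>1$. For each measure in Table 1, $m_\Phi(\mathbf T)$ is of order $V_{\rm u}d/\epsilon^2$ under uniform noise and $V_{\rm s}d/\epsilon^2$ under swap noise. The constants depend only on $\kappa$.

In particular, experiments that use only uniform noise can miss the effect entirely for the H-mean and Q-mean. For the G-mean, swapping labels within pairs already costs a factor of order $n$.

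**Ratio-of-linear measures.** There is no such growth for Micro $F_1$ on $\mathcal D_\lambda$. Its numerator and denominator are linear in the confusion matrix with bounded coefficients, and its denominator is at least $1-\pi_1\ge1/2$. Their corrected estimates are averages of variables bounded by $O(\kappa)$. Hoeffding's inequality and a union bound over $\mathcal H$ show that $O(\kappa^2d/\epsilon^2)$ examples suffice.

## 6 CONCLUSION

A non-decomposable measure can make the optimal decision depend on labels that are locally rare, even when all classes are equally frequent. Label noise can bury these labels, at a cost polynomial in the number of classes. We have determined this cost for the standard monotonic convex measures, and its maximum over all concave means.

Two questions remain. We have not characterized the rate for every individual noise matrix. We also do not know whether noise-corrected Frank-Wolfe, with a suitable cost-sensitive learner, attains our upper bounds.

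# Supplementary Materials

## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 4.** Let $\mathbf w$ be the supergradient, and call $w_i\mathbf P(X=x\mid Y=i)$ the score of class $i$ at $x$. Then $\langle\mathbf w,\mathbf r[h]\rangle$ is the sum over $x$ of the expected score of the prediction.

At $x_j$, class $j$ has the largest score, by (1) and $(1-\theta)N\ge n/4$. At a contested point, the class chosen by $h_\omega$ has score $w_{\rm sp}u(1+\gamma)/(2q)$. By (1), every other class has score at most $w_{\rm sp}u/(2q)$.

Let $\rho_\omega(h)$ be the probability that $h$ disagrees with $h_\omega$, averaged over the $2kq$ contested points. By concavity, every $h$ satisfies
$$\Phi(\mathbf r^*)-\Phi(\mathbf r[h])\ge\langle\mathbf w,\mathbf r^*-\mathbf r[h]\rangle\ge kuW\gamma\,\rho_\omega(h)=8\epsilon\,\rho_\omega(h). \tag{2}$$
So $h_\omega$ is Bayes optimal. Take $\mathcal H=\{h_\omega\}$, which has $2^{kq}\le2^d$ elements.

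The noisy distribution $\tilde D_\omega$ gives the pair $((a,l,\tau),y)$ probability
$$\frac{p_{ay}+\tau\omega_{al}\gamma u\pi_{\rm sp}\delta_{ay}}{2q}\ \ge\ \frac{p_{ay}}{4q}.$$
If $\omega,\omega'$ differ only in coordinate $(a,l)$, their noisy distributions differ only at the two points $(a,l,\pm1)$. Hence
$$\mathrm{KL}(\tilde D_\omega\|\tilde D_{\omega'})\le\chi^2(\tilde D_\omega\|\tilde D_{\omega'})\le8\gamma^2u^2\pi_{\rm sp}^2\,\mathcal I(\mathbf T)/q .$$

Suppose $m\le q/(16\gamma^2u^2\pi_{\rm sp}^2\mathcal I(\mathbf T))$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. The classifiers $h_\omega$ and $h_{\omega'}$ disagree at each point $(a,l,\pm1)$. So at each such point, any learner's error probabilities under $\omega$ and $\omega'$ sum to at least $1/2$.

Averaging over $\omega$ and the contested points gives some $\omega$ with $\mathbf E\rho_\omega(\hat h)\ge1/4$. Since $\rho_\omega\le1$,
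$$\mathbf P\big(\rho_\omega(\hat h)>1/8\big)\ge1/7>0.1 .$$
By (2), the learner fails. Substituting the values of $\gamma$ and $\pi_{\rm sp}$, and using $kq\ge d/2$, gives the bound. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 6.** Put $t=1/(1+\|\mathbf b\|_1)$. The vector $t(\mathbf s'+\mathbf b)$ lies in the convex set $K(\mathbf y)$ and dominates $t\mathbf z$. By monotonicity, concavity and $0\le\Phi\le1$,
$$\Phi^+(\mathbf y)\ge\Phi(t\mathbf z)\ge t\,\Phi(\mathbf z)\ge\Phi(\mathbf z)-\|\mathbf b\|_1.\qquad∎$$

### A.3 Proofs for Section 5: Lower Bounds

**Lemma 10 (Effect of each noise matrix).** Under the assumptions of Proposition 4, $m_\Phi(\mathbf T)\epsilon^2/d$ is at least a universal constant times:

- (a) $\lambda nkuW^2$, for every $\mathbf T$;
- (b) $\nu\lambda^2n^2\theta W^2$, for some $\mathbf T$ with $\|\mathbf T^{-1}\|_1=\kappa$;
- (c) $\sigma n\theta W^2$, for uniform noise and $\lambda=1$;
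- (d) $\sigma kn\theta W^2$, for swap noise, $\lambda=1$ and symmetric $\Phi$.

*Proof.* We bound $\mathcal I(\mathbf T)$ in each case. Parts (b)–(d) are trivial when $\kappa=1$.

(a) We have $p_{ay}\ge u\pi_{\rm sp}|\delta_{ay}|$ and $\sum_y|\delta_{ay}|\le2$. So $\mathcal I\le2\lambda n/u$.

(b) Let the stochastic matrix $\mathbf F$ send each class in $J_a\cup\{(a,+),(a,-)\}$ to a uniform choice of $(a,+)$ or $(a,-)$. Put
$$\mathbf T=(1-\sigma)\mathbf I+\sigma\mathbf F,\qquad\sigma=\frac{\kappa-1}{\kappa+1}.$$
Since $\mathbf F^2=\mathbf F$, we have $\mathbf T^{-1}=(\mathbf I-\sigma\mathbf F)/(1-\sigma)$, whose norm is $(1+\sigma)/(1-\sigma)=\kappa$.

Only $y=(a,\pm)$ contributes to the sum defining $\mathcal I$. For these labels, $|\delta_{ay}|=1-\sigma$ and $p_{ay}\ge\sigma\theta/(8k)$. Thus
$$\mathcal I\le\frac{16k(1-\sigma)^2}{\sigma\theta}=\frac{64k}{\nu\theta}.$$

(c) Here $\sum_y\delta_{ay}^2\le2$ and $p_{ay}\ge\sigma\theta/(4kn)$. So $\mathcal I\le8kn/(\sigma\theta)$.

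(d) Name the classes so that the mates of $(a,+)$ and $(a,-)$ lie in $J_a$. This is possible because $2k\le n/2$ and $|J_a|\ge2$. Then $\delta_{ay}$ is supported on these four labels, and each has $p_{ay}\ge\sigma\theta/n$. So $\mathcal I\le2n/(\sigma\theta)$. ∎

**Lemma 11 (Choice of parameters).** Each row below satisfies the assumptions of Proposition 4. The last two columns are given up to universal constants.

| Measure | $k$ | $u$ | $\theta$ | $W$ | $nkuW^2$ | $n^2\theta W^2$ |
|---|---|---|---|---|---|---|
| Any mean | $\lfloor n/4\rfloor$ | $1$ | $(1-\gamma)/2$ | $1/n$ | $1$ | $1$ |
| Q-mean | $\lceil n(96\epsilon)^2\rceil$ | $1$ | $\sqrt{k/n}$ | $1/(6\sqrt{kn})$ | $1$ | $\min(\sqrt n,1/\epsilon)$ |
| H-mean | $\lfloor\sqrt n\rfloor$ | $2/\sqrt n$ | $1/2$ | $1/36$ | $n$ | $n^2$ |
| G-mean | $\lfloor n/\log n\rfloor$ | $4/n$ | $1/2$ | $1/45$ | $n/\log n$ | $n^2$ |
| Minimum | $1$ | $1$ | $1/4$ | $1/2$ | $n$ | $n^2$ |
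| Floored | $1$ | $1/(2n)$ | $1/16$ | $1/8$ | $1$ | $n^2$ |

*Proof.* The parameter ranges give $1\le k\le n/4$ and $\epsilon\le kuW/16$ in every row, so $\gamma\le1/2$. It remains to check the supergradients. The second inequality in (1) is automatic when $u=1$.

*Any mean.* Symmetry and concavity give $\Phi\le\operatorname{avg}$, with equality at the constant vector $\mathbf r^*$. Take $w_{\rm sp}=w_{\rm or}=1/n$.

*Q-mean.* The gradient is $w_i=(1-r_i^*)/(nQ(\mathbf r^*))$. We have $1-r_{\rm sp}\in[1/4,1/2]$ and $Q(\mathbf r^*)^2\le3k/(2n)$, so $w_{\rm sp}\ge W$. Condition (1) follows from $\theta^2\le1/4\le1-r_{\rm sp}$.

*H-mean.* The gradient is $w_i=\Phi(\mathbf r^*)^2/(n(r_i^*)^2)$, and $\sqrt n\,r_{\rm sp}\in[1,3/2]$. Since $1/\Phi(\mathbf r^*)\le2k/(nr_{\rm sp})+2\le4$, we get $w_{\rm sp}\ge1/36$. Also $w_{\rm sp}/w_{\rm or}=1/(4r_{\rm sp}^2)\in[n/9,n/4]$, while $\theta/u=\sqrt n/4\le n/9$.

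*G-mean.* The gradient is $w_i=\Phi(\mathbf r^*)/(nr_i^*)$, and $nr_{\rm sp}\in[2,3]$. Since $\Phi(\mathbf r^*)\ge\frac12n^{-2k/n}\ge e^{-2}/2$, we get $w_{\rm sp}\ge1/45$. Also $w_{\rm sp}/w_{\rm or}=1/(2r_{\rm sp})\in[n/6,n/4]$, while $\theta/u=n/8$.

*Minimum recall.* Both special classes attain the minimum. Take $w_{\rm sp}=1/2$ and $w_{\rm or}=0$.

*Floored mean.* We have $r_{\rm sp}\le3/(8n)\le\operatorname{avg}(\mathbf r^*)/n$. So we may take $w_{\rm or}=(1-\frac1{4n})/n$ and $w_{\rm sp}=w_{\rm or}+1/8$. Their ratio lies in $[n/8,n/4]$, while $\theta/u=n/8$. ∎

**Proof of the lower bounds in Theorems 7 and 9.** Combine Lemmas 10 and 11. Parts (a) and (b) give the two terms in Theorem 7. Parts (a) and (c) give $V_0+V_1/n\asymp V_{\rm u}$ for uniform noise.

For swap noise, part (a) suffices for balanced accuracy and the Q-mean. In the other four rows, $\theta$ and $W$ are constants, so part (d) gives $kn\asymp V_{\rm s}$. ∎

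### A.4 Proofs for Section 5: Upper Bounds

Put
$$\alpha=d/m,\qquad\Lambda=\lambda+\nu\lambda^2,\qquad\mu=\max_{i\ne j}\mathbf E[U_{i\tilde Y}^2\mid Y=j].$$
Note that $\Lambda\ge\kappa^2\lambda$. Also define
$$v_i=\mathbf E[U_{i\tilde Y}^2],\qquad v_i[h]=\mathbf E[U_{i\tilde Y}^2h_i(X)],\qquad f_i[h]=\mathbf E[\mathbf 1(Y\ne i)h_i(X)].$$

**Lemma 12 (Second moments).** We have $\mu\le\nu/4$, $\ v_i[h]\le\kappa^2c_i[h]+\mu f_i[h]$, and $\sum_iv_i/\pi_i^2\le n^2\Lambda$.

*Proof.* Each column of $\mathbf U$ has sum $1$ and absolute sum at most $\kappa$. Hence $|U_{iy}-1/2|\le\kappa/2$, that is, $U_{iy}^2\le U_{iy}+\nu/4$. Therefore
$$\mathbf E[U_{i\tilde Y}^2\mid Y=j]\le\mathbf 1(i=j)+\nu/4,$$
which gives the first two claims.

Conditional Jensen gives $v_i\ge\pi_i$. Also $\sum_iv_i\le\kappa^2$, so $\sum_i(v_i-\pi_i)\le\nu$. Thus
$$\sum_i\frac{v_i}{\pi_i^2}=\sum_i\frac1{\pi_i}+\sum_i\frac{v_i-\pi_i}{\pi_i^2}\le\lambda n^2+\nu\lambda^2n^2.\qquad∎$$

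**Lemma 13 (Estimation error).** With probability at least $0.9$, all $\bar\pi_i\ge\pi_i$, we have $\underline{\mathbf r}\le\mathbf r[g]$, and the following holds. Let $(\mathbf r,\mathbf z)$ be either $(\mathbf r[g],\underline{\mathbf r})$, or $(\mathbf r[h],\hat{\mathbf r}[h])$ for any $h\in\operatorname{conv}\mathcal H$.

(a) There are $\mathbf a,\mathbf b\ge0$ with $|z_i-r_i|\le a_i\sqrt{r_i}+b_i$ and
$$\operatorname{avg}(\mathbf a^2)\lesssim\Lambda\alpha,\qquad\operatorname{avg}(\mathbf b)\lesssim\lambda\sqrt{\mu\alpha\,(1-\operatorname{avg}(\mathbf r))}+\Lambda\alpha .$$

(b) For swap noise and $\lambda=1$, there are $\mathbf a,\mathbf b\ge0$ with $|z_i-r_i|\le a_i+b_i$ and $\operatorname{avg}(\mathbf a^2)+\operatorname{avg}(\mathbf b)\lesssim\kappa^2\alpha$.

*Proof.* We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $|Z|\le R$, then with probability at least $1-2e^{-t}$,
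$$|\hat{\mathbf E}Z-\mathbf EZ|\le\sqrt{2\mathbf E[Z^2]t/m}+Rt/m. \tag{3}$$

*Step 1: confidence limits.* For $|Z|\le\kappa$, apply (3) with $t=L$ to both $Z$ and $Z^2$. The second application gives
$$|\hat{\mathbf E}Z^2-\mathbf EZ^2|\le\tfrac12\mathbf EZ^2+2\kappa^2L/m .$$
Combining the two, with probability at least $1-4e^{-L}$,
$$|\hat{\mathbf E}Z-\mathbf EZ|\le\operatorname{wid}(Z)\lesssim\sqrt{\mathbf E[Z^2]L/m}+\kappa L/m .$$

Apply this to the $2n$ variables in steps 1 and 3 of Algorithm 1, conditioning on $\tilde S_1$ for step 3. Since $nL\lesssim d$, with probability at least $0.95$ we have, for all $i$,
$$0\le\bar\pi_i-\pi_i\lesssim\sqrt{\frac{v_i\alpha}n}+\frac{\kappa\alpha}n,\qquad0\le c_i[g]-\underline c_i\lesssim\sqrt{\frac{v_i[g]\alpha}n}+\frac{\kappa\alpha}n. \tag{4}$$
In particular, $\underline{\mathbf r}\le\mathbf r[g]$.

*Step 2: uniform convergence.* Let $t=\log(40\cdot5^n2^d)\lesssim d$, and define the norm
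$$\|\mathbf w\|_h=\sqrt{\frac{2t}m\sum_iv_i[h]w_i^2}+\frac{\kappa t}m\|\mathbf w\|_\infty .$$
For $h\in\mathcal H$, the variable $w_{h(X)}U_{h(X),\tilde Y}$ is bounded by $\kappa\|\mathbf w\|_\infty$ and has second moment $\sum_iv_i[h]w_i^2$. By (3), with probability at least $1-2e^{-t}$,
$$|\langle\mathbf w,\hat{\mathbf c}[h]-\mathbf c[h]\rangle|\le\|\mathbf w\|_h .$$

The unit ball of any norm on $\mathbb R^n$ has a $1/2$-net of size at most $5^n$. A union bound over $\mathcal H$ and these nets gives, with probability at least $0.95$,
$$\langle\mathbf w,\hat{\mathbf c}[h]-\mathbf c[h]\rangle\le2\|\mathbf w\|_h\qquad\text{for all }\mathbf w\in\mathbb R^n,\ h\in\mathcal H .$$
The left side is linear in $h$ and the right side is concave in $h$, so the inequality extends to $\operatorname{conv}\mathcal H$.

The right side is the support function of the sum of an ellipsoid and an $\ell_1$ ball. Hence $\hat{\mathbf c}[h]-\mathbf c[h]$ lies in that sum, and there are $\boldsymbol\xi,\boldsymbol\beta\ge0$ with
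$$|\hat c_i[h]-c_i[h]|\le\xi_i\sqrt{v_i[h]}+\beta_i,\qquad\sum_i\xi_i^2\lesssim\alpha,\qquad\sum_i\beta_i\lesssim\kappa\alpha. \tag{5}$$
By (4), the error $|\underline c_i-c_i[g]|$ has a bound of the same form, with $h=g$.

*Step 3: recalls.* Since $\bar\pi_i\ge\pi_i$, every number $c'$ satisfies
$$|\operatorname{clip}(c'/\bar\pi_i)-r_i|\le\frac{|c'-c_i[h]|+r_i(\bar\pi_i-\pi_i)}{\pi_i}.$$
Using (4) and (5), and enlarging $\beta_i$ by $C\kappa\alpha/n$, we obtain
$$|z_i-r_i|\le\frac{\xi_i\sqrt{v_i[h]}+Cr_i\sqrt{v_i\alpha/n}+\beta_i}{\pi_i}. \tag{6}$$

For (a), Lemma 12 allows us to take
$$a_i=\kappa\sqrt{\lambda n}\,\xi_i+C\sqrt{v_i\alpha/n}\,/\pi_i,\qquad b_i=\lambda n\big(\xi_i\sqrt{\mu f_i[h]}+\beta_i\big).$$
The bound on $\operatorname{avg}(\mathbf a^2)$ follows from Lemma 12. The bound on $\operatorname{avg}(\mathbf b)$ follows from Cauchy–Schwarz and
$$\sum_if_i[h]=\sum_i\pi_i(1-r_i)\le2(1-\operatorname{avg}(\mathbf r)).$$

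For (b), $U_{i\tilde Y}$ vanishes unless $Y$ is $i$ or its mate. So $v_i[h]\le v_i\le2\kappa^2/n$. By (6), we may take $a_i=C\kappa(\sqrt n\,\xi_i+\sqrt\alpha)$ and $b_i=n\beta_i$. ∎

**Lemma 14 (Stability of the repaired utility).** Let $\Phi$ be a measure in Table 1. Let $\mathbf x,\mathbf y\in[0,1]^n$ and $M=1-\min(\operatorname{avg}(\mathbf x),\operatorname{avg}(\mathbf y))$. Let $A,B\ge0$ and $\mathbf a,\mathbf b\ge0$ satisfy
$$\operatorname{avg}(\mathbf a^2)\le A^2,\qquad\operatorname{avg}(\mathbf b)\le B\sqrt M+A^2 .$$
Then $\Phi^+(\mathbf x)-\Phi^+(\mathbf y)\lesssim\epsilon$ in each of the following cases:

- (a) $x_i-y_i\le a_i\sqrt{x_i}+b_i$ for all $i$, with $A^2V_0\le\epsilon^2$ and $B^2V_1\le\epsilon^2$;
- (b) $x_i-y_i\le a_i+b_i$ for all $i$, with $A^2V_{\rm s}\le\epsilon^2$ and $B=0$.

Case (a) also holds for every recall utility, with $(V_0,V_1)=(n,n^2)$.

*Proof.* Write $\Gamma=\Phi^+(\mathbf x)-\Phi^+(\mathbf y)$. Let $\mathbf s=(1-t)\mathbf x+t\mathbf p$ attain $\Phi^+(\mathbf x)$, and put $\mathbf s'=(1-t)\mathbf y+t\mathbf p\in K(\mathbf y)$. Then $\Gamma\le\Phi(\mathbf s)-\Phi(\mathbf s')$, and
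$$s_i-s_i'\le\zeta_i+b_i,$$
where $\zeta_i=a_i\sqrt{s_i}$ in case (a) and $\zeta_i=a_i$ in case (b). In both cases $\zeta_i\le a_i$.

*Every recall utility, case (a).* Since $a_i\sqrt{s_i}\le\epsilon s_i+a_i^2/\epsilon$, we have $(1-\epsilon)\mathbf s\le\mathbf s'+\mathbf a^2/\epsilon+\mathbf b$. Proposition 6 and concavity give
$$\Gamma\le\epsilon+nA^2/\epsilon+nB+nA^2\le4\epsilon .$$
This covers case (a) for the H-mean and the minimum recall.

*Balanced accuracy, both cases.* Here $\Gamma\le A+B+A^2\le3\epsilon$.

*Q-mean, both cases.* Put $Q'=Q(\mathbf s')$. We may assume $Q'>\max(Q(\mathbf s),\epsilon)$, since otherwise $\Gamma\le\epsilon$. We have
$$Q(\mathbf s)\ge1-\operatorname{avg}(\mathbf s)=(1-t)(1-\operatorname{avg}(\mathbf x))+t(1-1/n)\ge\tfrac12(1-\operatorname{avg}(\mathbf x)),$$
and likewise for $\mathbf s'$ and $\mathbf y$. Hence $M\le2Q'$.

The gradient of $\Phi$ at $\mathbf s'$ is $w_i=(1-s_i')/(nQ')\ge0$. It satisfies $\|\mathbf w\|_2=n^{-1/2}$ and $n\|\mathbf w\|_\infty\le\min(\sqrt n,1/Q')$. By concavity,
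$$\begin{aligned}\Gamma\le\langle\mathbf w,\mathbf a+\mathbf b\rangle&\le A+\min(\sqrt n,1/Q')\big(B\sqrt{2Q'}+A^2\big)\\&\le A+\sqrt2\,B\min(n^{1/4},\epsilon^{-1/2})+A^2/\epsilon\ \le\ 4\epsilon .\end{aligned}$$

*Floored mean, case (a).* Put $\check s_i=\min(s_i,1/n)$. Considering which term attains the minimum in $\Phi(\mathbf s')$ gives
$$\Gamma\le\big(\operatorname{avg}(\mathbf s-\mathbf s')\big)_++\max_i(\check s_i-s_i')_+ .$$
The first term is at most $A+B+A^2$. For the second, use
$$a_i\sqrt{s_i}\le a_i\sqrt{\check s_i}+a_i\sqrt{s_i-\check s_i}\le a_i/\sqrt n+(s_i-\check s_i)+a_i^2 .$$
It follows that
$$\check s_i-s_i'\le a_i/\sqrt n+a_i^2+b_i\le A+2nA^2+nB .$$
This is $O(\epsilon)$ because $\epsilon\le1/n$.

*Minimum recall and floored mean, case (b).* Both are minima of linear functions whose coefficients are nonnegative and sum to at most $5/4$. Therefore
$$\Gamma\lesssim\max_i(a_i+b_i)\le A\sqrt n+nA^2\le2\epsilon .$$

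*An inequality for the G-mean and H-mean.* The set $K(\mathbf x)$ contains the uniform probability vector, so $\Phi(\mathbf s)>0$ and all $s_i>0$. Let $\mathbf w=\nabla\Phi(\mathbf s)$. Homogeneity, and optimality of $\mathbf s$ in the direction of $\mathbf e_i$, give
$$w_i\le\langle\mathbf w,\mathbf s\rangle=\Phi(\mathbf s). \tag{7}$$

Let $z_i=s_i-\min(\zeta_i,s_i/2)$. Then $z_i\le s_i'+b_i+2\zeta_i^2/s_i$. This is immediate if $\zeta_i\le s_i/2$, and otherwise $z_i=s_i/2\le2\zeta_i^2/s_i$.

Since $\mathbf s/2\le\mathbf z\le\mathbf s$, the gradient formulas in Lemma 11 give $\nabla\Phi(\mathbf z)\le4\mathbf w$. By concavity, $\Phi(\mathbf s)-\Phi(\mathbf z)\le4\sum_iw_i\zeta_i$. Proposition 6 now yields
$$\Gamma\le4\sum_iw_i\zeta_i+2\sum_i\zeta_i^2/s_i+\sum_ib_i. \tag{8}$$

*G-mean, both cases.* Here $w_i=\Phi(\mathbf s)/(ns_i)$, so (7) gives $s_i\ge1/n$. Write $s_i=n^{-\ell_i}$ with $\ell_i\in[0,1]$, and let $\bar\ell$ be the average of the $\ell_i$. For $j=1,2$, convexity gives $n^{j\ell_i}\le1+n^j\ell_i$. Since $\bar\ell\,n^{-2\bar\ell}\le1/\log n$,
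$$\Phi(\mathbf s)^2\operatorname{avg}(\mathbf s^{-j})\le n^{-2\bar\ell}(1+n^j\bar\ell)\le2n^j/\log n .$$
Apply Cauchy–Schwarz in (8), with $j=1$ in case (a) and $j=2$ in case (b). This gives, respectively,
$$\Gamma\lesssim A\sqrt{n/\log n}+nA^2+nB,\qquad\Gamma\lesssim An/\sqrt{\log n}+n^2A^2 .$$
Each bound is $O(\epsilon+\epsilon^2\log n)=O(\epsilon)$.

*H-mean, case (b).* We may assume $\Phi(\mathbf s)\ge\epsilon$. Here $w_i=\Phi(\mathbf s)^2/(ns_i^2)$, so (7) gives $s_i\ge\sqrt{\Phi(\mathbf s)/n}$. Consequently
$$\sum_iw_i^2\le\Phi(\mathbf s)\sum_iw_i\le\frac{\Phi(\mathbf s)^2}{\min_is_i}\le\sqrt n .$$
By (8), $\Gamma\lesssim An^{3/4}+A^2n^{3/2}/\sqrt\epsilon\le2\epsilon$. ∎

**Proof of the upper bounds in Theorems 7 and 9, and of Theorem 8(1).** Work on the event of Lemma 13, and suppose
$$m\ge C(\Lambda V_0+\lambda^2\mu V_1)\,d/\epsilon^2. \tag{9}$$
Each pair $(\mathbf r,\mathbf z)$ in Lemma 13(a) then satisfies the assumptions of Lemma 14(a), with $A^2\asymp\Lambda\alpha$ and $B^2\asymp\lambda^2\mu\alpha$. So does the reversed pair, since $\sqrt{r_i}\le\sqrt{z_i}$ whenever $z_i>r_i$. Hence $|\Phi^+(\mathbf r)-\Phi^+(\mathbf z)|\le C\epsilon$ for all these pairs.

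The output has recall vector $(1-t)\mathbf r[g]+t\mathbf p\ge(1-t)\underline{\mathbf r}+t\mathbf p$. So for every $h\in\operatorname{conv}\mathcal H$,
$$\begin{aligned}\Phi(\mathbf r[\hat h])&\ge\Phi^+(\underline{\mathbf r})\ge\Phi^+(\mathbf r[g])-C\epsilon\ge\Phi^+(\hat{\mathbf r}[g])-2C\epsilon\\&\ge\Phi^+(\hat{\mathbf r}[h])-2C\epsilon\ge\Phi(\mathbf r[h])-3C\epsilon .\end{aligned}$$
Dividing $\epsilon$ by a constant changes (9) only by a constant factor, including for the Q-mean.

Since $\mu\le\nu/4$ and $V_0\le V_1$, condition (9) gives the upper bounds in Theorem 7. Taking $(V_0,V_1)=(n,n^2)$ gives Theorem 8(1).

For uniform noise, $U_{iy}=(\mathbf 1(i=y)-\sigma/n)/(1-\sigma)$. Therefore
$$\mu\le\frac{\sigma}{n(1-\sigma)^2}\le\frac{(\kappa+1)^2}n,$$
and (9) gives the rate $V_0+V_1/n\asymp V_{\rm u}$.

For swap noise, repeat the argument with Lemmas 13(b) and 14(b). It then suffices that $m\ge C\kappa^2V_{\rm s}d/\epsilon^2$. ∎

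**Proof of Theorem 8(2) and 8(3).** The first row of Lemma 11 and Lemma 10(a) give $m_\Phi(\mathbf I)\gtrsim d/\epsilon^2$ for every mean. Part 2 follows from part 1 and $n+\nu n^2\le n^2\kappa^2$.

For the floored mean, Theorem 7 gives $m^*_\Phi(\kappa)/m_\Phi(\mathbf I)\asymp1+\nu n^2$. This is of order $n^2\kappa^2$ when $\kappa\ge1.01$. ∎
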